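# Inequality and the Aggregative Efficiency of Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rational agents arrive in generations of size $K$ and observe the previous generation symmetrically, they aggregate fewer than two signals per generation (Dasaratha and He, 2026). We ask how much inequality in accuracy a society must accept in order to learn faster, if a designer controls only who observes whom. When accuracy has coefficient of variation at most $\nu$ within late generations, the average agent aggregates at most $2-1/K+K\nu^2$ signals per generation. This bound is asymptotically exact as $\nu\to0$, uniformly in $K$, and it can be approached by all agents at once. In particular, there are networks in which every agent aggregates a fixed fraction of all past signals, however large the generations. No stationary or periodic network does this. Without a limit on inequality, the best average efficiency tends to $1/4$ as $K$ grows.

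**Keywords:** social learning, network design, information confounding, inequality

## 1 Introduction

People who learn from the same predecessors are poor sources of information for those who come next. Their choices mix new evidence with a large common inheritance, and an observer cannot give proper weight to the first without overcounting the second. Dasaratha and He (2022, 2026) measure this confounding in a Gaussian model where agents arrive in generations of size $K$. In their symmetric networks, society eventually gains fewer than two signals per generation. The fraction of signals aggregated, called *aggregative efficiency*, is therefore below $2/K$.

Each remedy they consider gives something up. Mentorship has agents disclose their private signals. Overweighting private signals departs from individually optimal behavior. Information silos help executives at the expense of workers. Must someone be left behind if agents are rational and communicate only through actions? More precisely, how much efficiency does a given amount of inequality buy?

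This paper determines the exchange rate. We allow every network in which agents observe only the previous generation, including networks whose pattern changes over time. Let $\nu$ bound the long-run coefficient of variation of accuracy within a generation. Theorem 1 shows that the best attainable efficiency is

$$
(1-o(1))\left(\frac{2K-1}{K^2}+\nu^2\right)\qquad\text{as }\nu\to0,\text{ uniformly in }K.
$$

The first term is the efficiency of the network in which everyone observes the whole previous generation. The second does not shrink with $K$. The upper bound applies to the average agent, and our construction delivers the matching lower bound to the worst-off agent.

So the two-signal bound holds in every network that makes agents asymptotically equally accurate, but it fails under any positive tolerance for inequality. For example, a designer can keep all members of each late generation within one percent of one another and still have each of them aggregate a number of signals per generation proportional to $K$.

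The construction uses a few agents who compare groups of slightly different accuracy and cancel what those groups inherited. The difficulty is to pass the gains on to everyone without erasing the differences that produced them. We do this by splitting the comparing agents into two lineages, which later replace the sources from which everyone else learns. These replacements come at growing intervals. Some such irregularity is necessary: in every periodic network, the worst-off agents obey the two-signal bound.

Finally, we bound what any amount of inequality can achieve. Average efficiency is at most $1/4+1/K$, with equality attainable for every even $K$. For large $K$, the best efficiency that can be guaranteed to everyone lies between $1/200$ and $1/11$. We do not determine this last constant.

### 1.1 Related Literature

The model, the signal-counting measure, and the symmetric benchmark are due to Dasaratha and He. Their 2026 version also proves a bound of four signals per generation when agents observe several complete past generations, and reports simulations in which random networks fall below two. Our results show that bounds independent of $K$ do not extend to all generations networks, even for the worst-off agent.

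The closest mechanism is in Dasaratha, Golub, and Hak (2023). They show that an observer can remove a confound by comparing groups that mix it with new information in different proportions. We use their idea, which involves the anti-imitation studied by Eyster and Rabin (2014). Their groups differ in exogenous signal precision. Our signals are identically distributed, so the network must create the differences and keep renewing them.

Helping some agents by denying observations to others goes back to Sgroi (2002). Noguchi et al. (2026) study related design questions with binary actions. Our optimal network for the average agent is of this type, but the construction for Theorem 1 has no such group.

For long-lived agents, Harel et al. (2021) and Huang, Strack, and Tamuz (2024) bound equilibrium learning rates independently of population size. Brandl (2025) bounds the slowest agent's rate under all networks and strategies. The analogous statement fails in the belief-revealing environment studied here. Kearns, Roth, and Ryu (2026) and Bateni et al. (2026) study networks of least-squares predictors that aggregate a fixed set of features, whereas here every agent brings a new signal.

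## 2 Model

The state $\omega\in\{0,1\}$ has a uniform prior. Agents $i=1,2,\dots$ receive conditionally independent signals $s_i\sim\mathcal N(2\omega-1,\sigma^2)$. Agent $i$ sees $s_i$ and the actions of her neighbors $N(i)$, and chooses as her action her posterior probability that $\omega=1$. The network is deterministic and commonly known.

Generation $t$ is $G_t=\{(t-1)K+1,\dots,tK\}$, with $G_0=\emptyset$. A **generations network** is any network with $N(i)\subseteq G_{t-1}$ for all $i\in G_t$. It is **periodic** if, for $t\ge2$, the positions an agent observes depend only on her own position and on $t$ modulo a fixed integer. It is **stationary** if that integer is one. In the **maximal** network, $N(i)=G_{t-1}$ for all $i\in G_t$.

Let $\lambda_i=2s_i/\sigma^2$ be the log-likelihood ratio of $i$'s signal, and let $\ell_i$ be the log-odds of her action. Dasaratha and He show that $\ell_i\sim\mathcal N(\pm2r_i/\sigma^2,\,4r_i/\sigma^2)$ in the two states, where $r_i$ depends only on the network. Agent $i$ is thus as well informed as someone holding $r_i$ independent signals. We call $r_i$ her **accuracy**. Aggregative efficiency is $\lim_i r_i/i$ when the limit exists. They show that it equals $(2K-1)/K^2$ in the maximal network.

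**Definition 1.** Let $\bar r_t$ be the mean of $(r_i)_{i\in G_t}$, and let $\mathrm{CV}_t$ be the population standard deviation of these numbers divided by $\bar r_t$. The network's **inequality** is $\limsup_t\mathrm{CV}_t$. Its **average efficiency** and **guaranteed efficiency** are

$$
E_{\rm avg}=\liminf_{t\to\infty}\frac{\bar r_t}{Kt},\qquad E_{\min}=\liminf_{i\to\infty}\frac{r_i}{i}.
$$

We always have $E_{\min}\le E_{\rm avg}$, and both equal aggregative efficiency when it exists.

## 3 Basic Results on Accuracy and Confounding

This section restates rational behavior geometrically, illustrates how a confound can be cancelled, and bounds the contribution of one generation. Proofs are in the Appendix.

### 3.1 Actions as Projections

Identify a linear combination of log-signals with its finitely supported weight vector $v$. Write $e_i$ for the unit vectors and $\langle v,\mathbf 1\rangle$ for the sum of the weights. Define

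$$
Q(v)=2\langle v,\mathbf 1\rangle-\|v\|^2,
$$

which is additive over orthogonal vectors. On a finite-dimensional subspace $V$, the maximizer $\pi(V)$ of $Q$ is characterized by $\langle\pi(V),v\rangle=\langle\mathbf 1,v\rangle$ for all $v\in V$. The maximum is $\operatorname{val}(V)=\|\pi(V)\|^2$, the number of signals that $V$ is worth. By Cauchy–Schwarz,

$$
\langle v,\mathbf 1\rangle^2\le\operatorname{val}(V)\,\|v\|^2\qquad(v\in V).\tag{1}
$$

The next lemma restates Propositions 1 and 2 of Dasaratha and He.

**Lemma 1.** *We have $\ell_i=\langle v_i,\lambda\rangle$, where $v_i=e_i+u_i$ and $u_i=\pi(\operatorname{span}\{v_j:j\in N(i)\})$. Moreover,*

$$
r_i=\|v_i\|^2=\langle v_i,\mathbf 1\rangle=1+Q(u_i).
$$

*If $j\in N(i)$, then $\langle v_i,v_j\rangle=r_j$ and $r_i\ge r_j+1$.*

### 3.2 An Example of Cancelling a Confound

Two sources have conditionally independent log-actions $\ell_A$ and $\ell_B$, each of accuracy $l$. They are followed by $3n$ agents, and an observer sees only the followers.

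If every follower sees both sources, the followers' actions together are worth

$$
\frac{(2l+1)^2}{2l+1/(3n)}<2l+3
$$

signals. Almost all of the followers' private information is lost.

Suppose instead that $n$ followers see only $A$, another $n$ see only $B$, and the last $n$ see both. Their log-actions are $\ell_A+\lambda_i$, $\ell_B+\lambda_i$, and $\ell_A+\ell_B+\lambda_i$. Weights $\frac13,\frac13,-\frac13$ on the three groups cancel both sources and leave a statistic worth $n/3$ signals. Weights $1,1,2$ give an orthogonal statistic worth at least $2l$. So the observer gains at least one ninth of the followers' signals, however accurate the sources are.

### 3.3 What One Generation Can Add

The example relies on unequal accuracy among followers. The next result shows that this feature is essential. Let

$$
R_t=\operatorname{val}(\operatorname{span}\{v_i:i\in G_t\})
$$

be the information in all the actions of generation $t$.

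**Proposition 1.** *In every generations network and for every $t\ge2$,*

$$
R_t-R_{t-1}\le K-\frac{\big(\sum_{i\in G_t}(r_i-1)-R_{t-1}\big)^2}{R_{t-1}+\sum_{i\in G_t}(r_i-1)^2}.
$$

*Equality holds if each member of $G_t$ observes either all of $G_{t-1}$ or nobody.*

The bound involves only accuracies and the inherited information $R_{t-1}$. The links and the correlations between actions do not otherwise appear.

## 4 Efficiency and Inequality

### 4.1 The Exchange Rate

**Theorem 1.**

*(a) Every generations network with inequality at most $\nu$ satisfies*

$$
E_{\min}\le E_{\rm avg}\le\frac{2K-1}{K^2}+\nu^2.
$$

*(b) For every $\varepsilon\in(0,1)$ there is $\nu_0>0$ with the following property. For every $K\ge1$ and every $\nu\in[0,\nu_0]$, some generations network has inequality at most $\nu$ and*

$$
E_{\min}\ge(1-\varepsilon)\left(\frac{2K-1}{K^2}+\nu^2\right).
$$

*In this network, $r_i\le(1+\varepsilon)r_j$ for all $i,j$ in the same sufficiently late generation.*

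Fixing a small $\nu>0$ in part (b) gives networks whose guaranteed efficiency is bounded away from zero uniformly in $K$. The theorem also shows that, near equality, a designer who cares about the worst-off agent faces the same leading-order frontier as one who cares about the average.

If aggregative efficiency exists and is positive, inequality is zero. Part (a) therefore gives the following.

**Corollary 1.** *Among all generations networks whose aggregative efficiency exists, the maximal network has the highest.*

### 4.2 Intuition

To collect many new signals without multiplying the common inheritance, an observer needs weights $c_i$ on the previous generation with $\sum_i c_ir_i\approx0$. Under this constraint, the largest value of $\sum_i(2c_i-c_i^2)$ is $K\,\mathrm{CV}_t^2/(1+\mathrm{CV}_t^2)$. This is the source of the term $\nu^2$.

The example of Section 3.2 can be repeated in every generation. Two sources are passed down along chains, most agents follow them, and a few *analysts* accumulate the information obtained by cancellation. On its own this arrangement helps only the analysts. Sending everyone the analysts' actions would spread the gains, but it would also equalize accuracy and end the cancellation.

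We therefore proceed in epochs. For most of an epoch, the analysts pool everything. Near its end they form two lineages that observe essentially disjoint halves of the followers. The lineages remain equally accurate but become slightly different, and they serve as the two sources of the next epoch. Splitting wastes information, but it occupies only a small part of the epoch. When $\nu$ is small, the epoch is also short enough that nobody falls far behind.

### 4.3 Why the Network Must Keep Changing

**Proposition 2.**

*(a) Every periodic generations network has $E_{\min}\le(2K-1)/K^2$.*

*(b) Suppose there are integers $d_t=o(t)$ such that a directed path leads from each agent in $G_t$ to each agent in every generation $t'\ge t+d_t$. Then $E_{\rm avg}\le(2K-1)/K^2$.*

Here links point from the observed agent to the observer. Faster learning for everyone thus requires an aperiodic design, in which some signals are kept from some agents for a time proportional to the age of the society.

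## 5 Unrestricted Inequality

**Theorem 2.**

*(a) Every generations network has $E_{\rm avg}\le\frac14+\frac1K$. For even $K$, equality holds in the stationary network where $K/2+1$ agents observe the whole previous generation and the rest observe nobody.*

*(b) Every generations network has*

$$
E_{\min}\le\frac{5\sqrt5-11}{2}+\frac2K,\qquad\text{where }\frac{5\sqrt5-11}{2}=0.0901\ldots
$$

*For all sufficiently large $K$, some generations network has $E_{\min}\ge1/200$.*

In large generations, the average agent loses about three quarters of society's information under the best possible network. Changing the network over time does not reduce that loss. For the worst-off agents, however, it raises efficiency from order $1/K$ to a constant.

## 6 Conclusion

The two-signal bound is the cost of making agents equally accurate. A designer who tolerates a small coefficient of variation $\nu$ can give everyone about $K\nu^2$ further signals per generation, and no more. The improvement requires no change in signals, preferences, or behavior.

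These are long-run results, and the constructions use large neighborhoods and exact knowledge of the network. We leave open the best guaranteed efficiency as $K\to\infty$, and whether a positive limit is attainable with neighborhoods of bounded size.

## Appendix A: Upper Bounds

Write $\kappa=2-1/K$ and $I_t=\mathrm{CV}_t^2/(1+\mathrm{CV}_t^2)$.

Call a sequence of nonempty sets $F_t\subseteq G_t$ *closed* if $N(i)\subseteq F_{t-1}$ for all $i\in F_t$ and $t\ge2$. Sections A.2 and A.3 apply to any closed sequence, with $R_t$, $\bar r_t$, and $I_t$ computed on $F_t$, and with $n=|F_t|\le K$. Only Section A.4 needs $F_t\ne G_t$. For $i\in F_t$, Lemma 1 gives

$$
r_i\le R_t\le Kt,\qquad r_i\le R_{t-1}+1.\tag{2}
$$

### A.1 Proof of Lemma 1

Let $(b_m)$ be an orthonormal basis of a subspace $V$. Given the state, the variables $\langle b_m,\lambda\rangle$ are independent Gaussians with means $\pm2\langle b_m,\mathbf 1\rangle/\sigma^2$ and variance $4/\sigma^2$. Their joint log-likelihood ratio is

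$$
\sum_m\langle b_m,\mathbf 1\rangle\langle b_m,\lambda\rangle=\langle\pi(V),\lambda\rangle.
$$

Apply this inductively to the span of $i$'s neighbors' vectors, which is orthogonal to $e_i$. The remaining claims follow from the characterization of $\pi$ and from $Q(u_i)\ge Q(v_j)=r_j$. ∎

### A.2 Proof of Proposition 1

Put $R=R_{t-1}$, $\rho_i=r_i-1$, $S_1=\sum\rho_i$, and $S_2=\sum\rho_i^2$, with sums over $F_t$. Consider $v=\sum c_iv_i=\sum c_ie_i+u$, where $u=\sum c_iu_i$. The vector $u$ lies in the span of the previous generation's vectors, and $\langle u,\mathbf 1\rangle=c\cdot\rho$. By (1), $\|u\|^2\ge(c\cdot\rho)^2/R$. Hence

$$
Q(v)\le n+R-\left[\sum_i(1-c_i)^2+\frac{(c\cdot\rho-R)^2}{R}\right].
$$

Since $\sum_i(1-c_i)\rho_i+(c\cdot\rho-R)=S_1-R$, Cauchy–Schwarz shows that the bracket is at least $(S_1-R)^2/(S_2+R)$. Maximizing over $c$ gives

$$
R_t-R_{t-1}\le n-\frac{(S_1-R)^2}{S_2+R}.\tag{3}
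$$

If each agent observes everyone or nobody, then $u$ is a multiple of $\pi(\operatorname{span}\{v_j:j\in G_{t-1}\})$, so (1) is an equality. The choice $c_i=1-\rho_i(S_1-R)/(S_2+R)$ then attains (3). ∎

### A.3 Proof of Theorem 1(a)

**Lemma A.1.** *Suppose $0<w_t\le R_t$ and*

$$
w_t\,\frac{R_t-R_{t-1}}{R_{t-1}}\le c_t+o(1),
$$

*where $(c_t)$ is bounded and nonnegative. Then $\liminf_t w_t/t\le\bar c:=\limsup_T T^{-1}\sum_{t\le T}c_t$.*

*Proof.* There is nothing to prove if the lower limit is zero. Otherwise take $0<\delta<\liminf w_t/t$. For large $t$,

$$
\log\frac{R_t}{R_{t-1}}\le\frac{R_t-R_{t-1}}{R_{t-1}}\le\frac{c_t+o(1)}{\delta t}.
$$

Summation by parts gives $\log R_T\le(\bar c/\delta+o(1))\log T$. As $R_T\ge\delta T$ eventually, $\delta\le\bar c$. ∎

Assume $\liminf\bar r_t/t>0$, since otherwise all of our upper bounds are trivial. By (2), the numerator and denominator in (3) differ by $O(t)$ from $(n\bar r_t-R_{t-1})^2$ and $\sum r_i^2$. The first of these is $O(t^2)$ and the second is of exact order $t^2$. Thus

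$$
R_t-R_{t-1}\le n-\frac{(n\bar r_t-R_{t-1})^2}{\sum_i r_i^2}+o(1).\tag{4}
$$

Let $x=R_{t-1}/\bar r_t$, so that $x\ge1-o(1)$ by (2). Since $\sum r_i^2=n\bar r_t^2/(1-I_t)$, the right side of (4) equals

$$
nI_t+(1-I_t)(2x-x^2/n)+o(1).
$$

Divide by $x$ and use $2-x/n\le\kappa+o(1)$ to obtain

$$
\bar r_t\,\frac{R_t-R_{t-1}}{R_{t-1}}\le\kappa+KI_t\,\frac{\bar r_t}{R_{t-1}}+o(1).\tag{5}
$$

As $\bar r_t/R_{t-1}\le1+o(1)$, Lemma A.1 yields

$$
\liminf_t\frac{\bar r_t}{t}\le\kappa+K\limsup_T\frac1T\sum_{t\le T}I_t.\tag{6}
$$

Theorem 1(a) follows because $I_t\le\mathrm{CV}_t^2$. ∎

### A.4 Proof of Proposition 2

*Part (b).* We prove $\liminf\bar r_t/t\le\kappa$ for any closed sequence with the stated path property. We may assume this lower limit is positive.

Let $r_t^-$ and $r_t^+$ be the least and greatest accuracies in $F_t$. Put $d=\max_{t\le T}d_t=o(T)$. Accuracy increases along paths, so $r_t^+\le r_{t+d}^-$ for $t\le T$. Telescoping gives

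$$
\sum_{t\le T}(r_t^+-r_t^-)\le dK(T+d)=o(T^2).
$$

Also $I_t\le\min\{1,(r_t^+-r_t^-)/\bar r_t\}$. Treating $t\le\delta T$ and $t>\delta T$ separately gives $T^{-1}\sum_{t\le T}I_t\le\delta+o(1)$ for every $\delta>0$. Now apply (6).

*Part (a).* Let the period be $p$. If some agent after generation 1 has no neighbors, infinitely many agents have accuracy one, and we are done.

Otherwise, form the finite directed graph induced on pairs (generation modulo $p$, position). Take a strongly connected component with no incoming edges from outside. It contains a cycle, and its period $p'$ is a multiple of $p$. Index its cyclic classes as $C_s$, $s\in\mathbb Z/p'\mathbb Z$, so that edges run from $C_{s-1}$ to $C_s$ and the members of $C_s$ have first coordinate $s$ modulo $p$.

Let $F_t$ be the agents of $G_t$ represented in $C_{t\bmod p'}$. This sequence is closed. By the standard property of cyclic classes, for every sufficiently large $d$ there is a walk of length $d$ from each vertex of $C_s$ to each vertex of $C_{s+d}$. These walks lift to paths in the network. The argument for part (b) applies to $(F_t)$ and gives $E_{\min}\le\kappa/K$. ∎

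### A.5 Proof of Theorem 2(a)

By (2), $\sum r_i^2\le(R_{t-1}+1)K\bar r_t$. Put $y=K\bar r_t/R_{t-1}$, which is bounded and bounded away from zero when $E_{\rm avg}>0$. Then (4) gives $R_t-R_{t-1}\le K-(y-1)^2/y+o(1)$. Therefore

$$
\bar r_t\,\frac{R_t-R_{t-1}}{R_{t-1}}\le\frac{Ky-(y-1)^2}{K}+o(1)\le\frac K4+1+o(1).
$$

Lemma A.1 gives the bound.

Now let $m=K/2+1$ agents observe the whole previous generation and the rest observe nobody. Then $R_t\ge R_{t-1}+1$, and the equality case of Proposition 1 gives

$$
R_t-R_{t-1}=K-\frac{(m-1)^2R_{t-1}}{1+mR_{t-1}}\longrightarrow K-\frac{(m-1)^2}{m}.
$$

Since $\bar r_t=1+mR_{t-1}/K$, we obtain $E_{\rm avg}=(mK-(m-1)^2)/K^2=1/4+1/K$. ∎

### A.6 Proof of the Upper Bound in Theorem 2(b)

Let $\xi=r_t^+/r_t^-$. Averaging $(r_i-r_t^-)(r_t^+-r_i)\ge0$ over $G_t$ gives Kantorovich's inequality:

$$
\frac1K\sum_i r_i^2\le(r_t^-+r_t^+)\bar r_t-r_t^-r_t^+\le\frac{(1+\xi)^2}{4\xi}\,\bar r_t^2.
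$$

Equivalently, $I_t\le(\xi-1)^2/(\xi+1)^2$. Multiply (5) by $r_t^-/\bar r_t\le1$ and use $R_{t-1}\ge r_t^+-1$:

$$
r_t^-\,\frac{R_t-R_{t-1}}{R_{t-1}}\le\kappa+K\,\frac{(\xi-1)^2}{\xi(\xi+1)^2}+o(1).
$$

Over $\xi\ge1$, the last fraction is maximized at $\xi=2+\sqrt5$, where it equals $(5\sqrt5-11)/2$. Lemma A.1 completes the proof. ∎

## Appendix B: Constructions

### B.1 Source Pairs and Followers

A *source pair* consists of two agents $A,B$ in the same generation with equal accuracy $l$. Its *gap* is $\Delta=\frac12\|v_A-v_B\|^2$. We only use pairs with $0<\Delta<l$.

The vector $v_A-v_B$ is orthogonal to $v_A+v_B$ and has weight sum zero. It follows that

$$
h:=\pi(\operatorname{span}\{v_A,v_B\})=q\,\frac{v_A+v_B}{2},\qquad q=\frac1{1-\Delta/(2l)}\in(1,2),
$$

and

$$
H:=\|h\|^2=ql=l+q\Delta/2.\tag{7}
$$

A *follower* of type A, B, or AB is an agent in the next generation who observes only $A$, only $B$, or exactly both. Set $\theta_i=1/q$ for the first two types and $\theta_i=1$ for the third. The followers' vectors are, respectively,

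$$
e_i+\theta_ih+\tfrac12(v_A-v_B),\qquad e_i+\theta_ih-\tfrac12(v_A-v_B),\qquad e_i+\theta_ih.
$$

A set $S$ of followers is *balanced* if it has equally many members of types A and B. Suppose it has $n_1$ members of these two types together and $n_2$ of type AB. Define

$$
\mu=\frac{\sum_S\theta_i}{\sum_S\theta_i^2}\le q,\qquad f_i=1-\mu\theta_i.
$$

Then $\sum_S f_i\theta_i=0$. Together with balance, this gives $\sum_S f_iv_i=\sum_S f_ie_i$. The value of $Q$ at this vector is

$$
\phi(S):=\sum_S f_i^2=|S|-\frac{(\sum_S\theta_i)^2}{\sum_S\theta_i^2}=\frac{n_1n_2(q-1)^2}{n_1+n_2q^2}.\tag{8}
$$

This expression is nondecreasing in $q\ge1$ and is at most $K$.

### B.2 Epochs

Fix $k\ge2$ with $k\equiv K\pmod2$, and put $n=(K-k+2)/2$. An *epoch* begins with a source pair in generation $t_0$, of accuracy $L$ and gap $\Delta$. It specifies generations $t_0+1,\dots,t_2$ and has an intermediate date $t_0<t_1<t_2$.

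Each of these generations consists of $k$ *analysts* and $K-k$ followers of the previous generation's source pair. One follower of type A and one of type B are designated *anchors*. For $t_0<t<t_2$, the anchors are the source pair of generation $t$. They have accuracy $L+(t-t_0)$ and gap $\Delta+(t-t_0)$, so $q$ increases during the epoch and stays below two.

The followers are covered by two balanced *panels* of size $n$, whose intersection is the pair of anchors. In generation $t$, each panel has $j_t$ members of type AB. Any nonnegative integer $j_t\equiv n\pmod2$ with $n-j_t\ge4$ is allowed.

The analysts' neighborhoods are as follows.

- **Start, $t=t_0+1$.** Every analyst observes exactly the source pair of generation $t_0$.
- **Pooling, $t_0+1<t\le t_1$.** Every analyst observes all of $G_{t-1}$.
- **Splitting, $t_1<t\le t_2$.** For $m=1,2$, analyst $m$ observes analyst $m$ and panel $m$ of generation $t-1$. Any other analysts have the same neighbors as analyst 1.

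Analysts 1 and 2 of generation $t_2$ are the source pair that begins the next epoch.

To start the first epoch, let everyone in generations $2,\dots,T_0$ observe position 1 of the previous generation. Afterwards, position 2 observes position 2 instead. In generation $t\ge T_0$, positions 1 and 2 have accuracy $t$ and gap $t-T_0+1$. By taking $T_0$ large, we can begin with $L$ as large as we like and $\Delta/L$ in any prescribed nondegenerate subinterval of $(0,1)$.

The next lemma shows, by induction, that the analysts in generation $t$ have a common accuracy $X_t$. Let $D_t$ be the gap between analysts 1 and 2, so $D_t=1$ for $t_0<t\le t_1$. Let $q_t$ and $H_t$ refer to the source pair of generation $t-1$. Every analyst observes that pair, so

$$
P_t:=X_t-H_t\ge1.
$$

Write $\Phi_t$ for the value (8) of all followers in generation $t$, and $\phi_t$ for the value of one panel.

**Lemma B.1.** *Let $t_0<t<t_2$. The analysts of generation $t+1$ have equal accuracy. If that generation pools, then*

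$$
2-1/k+\Phi_t\le X_{t+1}-X_t\le K.\tag{9}
$$

*If it splits, then $D_t\le2P_t$ and*

$$
1+\phi_t\le X_{t+1}-X_t\le9+\phi_t,\tag{10}
$$

$$
1+\max\{\phi_t/2,\ \phi_t-2\}-\frac{4D_t}{P_t}\le D_{t+1}-D_t\le3+\phi_t.\tag{11}
$$

*Proof.* Let $v_A,v_B,h$ refer to the source pair of generation $t-1$.

*Pooling.* The analysts of generation $t$ have vectors $u+e_i$ with a common $u$ and $Q(u)=X_t-1$. Add their average to the vector $\sum f_ie_i$ formed from all followers. The result lies in the span observed by the next analysts, and its $Q$-value is $(X_t-1)+(2-1/k)+\Phi_t$. This gives the lower bound.

For the upper bound, all vectors of generation $t$ lie in the orthogonal sum of $\operatorname{span}\{v_A,v_B,u\}$ and $\operatorname{span}\{e_i:i\in G_t\}$. The first space lies within what the analysts of generation $t$ observed, so its value is at most $X_t-1$. The second has value $K$.

*Splitting.* Drop time subscripts. Let $x^m$ be the vector of analyst $m$ in generation $t$, and put $p^m=x^m-h$. By Lemma 1, $p^m$ is orthogonal to $v_A$ and $v_B$, and $\|p^m\|^2=\langle p^m,\mathbf 1\rangle=P$. In particular, $D=\frac12\|p^1-p^2\|^2\le2P$.

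A general vector observed by the next analyst $m$ is

$$
\alpha x^m+\sum_i c_iv_i=\alpha p^m+\beta h+\sum_i c_ie_i+\gamma(v_A-v_B),
$$

where the sums run over panel $m$. Here $\beta=\alpha+c\cdot\theta$, and $2\gamma$ is the total weight on type A minus the total weight on type B. The four terms on the right are orthogonal, so the $Q$-value is

$$
X+n-P(1-\alpha)^2-H(\beta-1)^2-\sum_i(1-c_i)^2-\gamma^2\|v_A-v_B\|^2.
$$

The definition of $\beta$ is equivalent to the constraint

$$
(1-\alpha)+(\beta-1)+\sum_i\theta_i(1-c_i)=\sum_i\theta_i.
$$

Put $\tau=1/P+1/H\le2$ and $z=\sum_i\theta_i/(\|\theta\|^2+\tau)$, so that $0\le z\le\mu\le2$. Ignoring the last term of the $Q$-value, Cauchy–Schwarz gives the maximizer

$$
\alpha=1-z/P,\qquad\beta=1+z/H,\qquad c_i=1-z\theta_i.
$$

By balance this choice has $\gamma=0$, so it maximizes the full expression. The coefficients are the same for both analysts, and

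$$
X_{t+1}-X_t=1+n-\frac{(\sum_i\theta_i)^2}{\|\theta\|^2+\tau}=1+\phi+\frac{\mu^2\tau\|\theta\|^2}{\|\theta\|^2+\tau}.
$$

This proves equal accuracy and (10).

When we subtract the two new analysts' vectors, the terms in $h$ and the weights on the anchors' signals cancel. If $c_A$ is the common weight on types A and B, then

$$
D_{t+1}=\alpha^2D+1+\|c\|^2-2c_A^2.\tag{12}
$$

Since $c=f+(\mu-z)\theta$ and $f\perp\theta$,

$$
\|c\|^2=\phi+\frac{\mu^2\tau^2\|\theta\|^2}{(\|\theta\|^2+\tau)^2}\in[\phi,\ \phi+2].
$$

We have $|c_A|\le1$, and at least four panel members receive weight $c_A$. Hence $2c_A^2\le\min\{2,\|c\|^2/2\}$. Finally, $1-4/P\le\alpha^2\le1$. Substituting these bounds into (12) proves (11). ∎

The lemma shows that $X_t$ increases. Followers in generation $t$ have accuracy at most $H_t+1\le X_t$. Writing $L'=X_{t_2}$, we conclude that

$$
L\le r_i\le L'\qquad\text{for every agent in generations }t_0+1,\dots,t_2.\tag{13}
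$$

### B.3 Proof of Theorem 1(b)

Put $\eta=\varepsilon/5$. If $K\nu^2\le\eta$, use the maximal network. It gives all members of a generation the same accuracy, and $\kappa+K\nu^2\le(1+\eta)\kappa$.

Assume from now on that $K\nu^2>\eta$. Fix an integer $M\ge\max\{1000,37/\eta\}$, and choose $k\in\{M,M+1\}$ with the parity of $K$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to0$ with $\eta$ and $M$ fixed. They are uniform over $K>\eta/\nu^2$, over epochs, and over generations. In particular, $k/K=o(1)$.

Call a source pair *admissible* if

$$
L\ge K/\nu^2\qquad\text{and}\qquad5\nu\le\Delta/L\le7\nu.
$$

Start the first epoch with an admissible pair. For an epoch that begins with such a pair, put

$$
U=\nu L,\qquad g=2+K\nu^2.
$$

Both $K$ and $g$ are $o(U)$.

**Step 1: the design.** Throughout the epoch, $q_t-1\ge5\nu/2$. So there is $y_t\in(0,1/5]$ with

$$
y_t(1-y_t)(q_t-1)^2=(1-\eta)\nu^2.\tag{14}
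$$

Choose $j_t\ge0$ with the parity of $n$ and $|j_t-y_tn|\le1$. For small $\nu$, we have $n-j_t\ge4$. Let $t_1$ be the first date with $X_t\ge L+MU$. Let $t_2$ be the first later date with $D_t\ge6U$.

Call a date $t$ of the epoch *early* if $t-t_0\le0.55MU$. At early dates, $q_t-1=O(\nu)$. Equations (8) and (14) then give

$$
\Phi_t=(1-\eta+o(1))K\nu^2,\qquad\phi_t=\tfrac12(1-\eta+o(1))K\nu^2.\tag{15}
$$

By (7), early dates also satisfy

$$
H_t\le L+0.55MU+\tfrac12(1+o(1))(7U+0.55MU)\le L+0.85MU.\tag{16}
$$

Steps 2 and 3 show that every date in the epoch is early.

**Step 2: pooling.** Initially $L\le X_{t_0+1}=H_{t_0+1}+1<L+MU$. By (9), each pooling step raises $X_t$ by at least $1.9$. Hence $t_1-t_0\le MU/1.9+2\le0.53MU$, and all pooling dates are early.

By (9) and (15), each step in fact raises $X_t$ by at least $(1-2\eta)g$. Therefore

$$
t_1-t_0\le\frac{MU}{(1-2\eta)g}+2,\qquad X_{t_1}\le L+MU+K.\tag{17}
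$$

**Step 3: splitting.** At an early date $t_1\le t<t_2$, inequality (16) gives $P_t\ge0.15MU\ge150U$, while $D_t<6U$. By (11) and (15),

$$
D_{t+1}-D_t\ge\frac{1+\phi_t}{2}\ge\max\left\{\frac12,\frac g6\right\}.\tag{18}
$$

Because $0.53MU+12U+1\le0.55MU$, the gap reaches $6U$ before the early dates run out. Thus $t_2$ is finite and early, and

$$
t_2-t_1\le36U/g+1.\tag{19}
$$

By (11), $6U\le D_{t_2}\le6U+K+3$. By (10) and (18), each splitting step raises $X_t$ by at most 18 times the increase in $D_t$. Together with (17), this gives

$$
L+MU\le L'\le L+(M+109)U.\tag{20}
$$

Hence $L'/L=1+O(\nu)$ and $D_{t_2}/L'=(6+o(1))\nu$. The next source pair is admissible, so the construction continues forever.

**Step 4: efficiency.** Combining (17), (19), and (20), and using $37/M\le\eta$,

$$
t_2-t_0\le\left(\frac M{1-2\eta}+37\right)\frac Ug\le\frac{L'-L}{(1-3\eta)g}.
$$

Let $t_*$ be the starting date of the first epoch. Summing over epochs gives $L'\ge(1-3\eta)g(t_2-t_*)$. By (13) and (20), every agent in a generation $t$ of the current epoch has

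$$
r_i\ge L\ge(1-4\eta)g(t-t_*)
$$

when $\nu$ is small. Thus $E_{\min}\ge(1-4\eta)(2/K+\nu^2)$, which implies the stated bound.

**Step 5: inequality.** By (13) and (20), accuracies within a generation differ by a factor $1+O(\nu)\le1+\varepsilon$.

To compute their variance, subtract the accuracy of a type A follower and divide by $U$. Followers of types A and B then have value zero. Followers of type AB make up a share $y_t+o(1)$ of the generation and have value $(1+o(1))(q_t-1)/\nu=O(1)$. Analysts make up a share $o(1)$ and have value $O(1)$.

By (14), the variance of accuracy is therefore $(1-\eta+o(1))U^2$. Mean accuracy is at least $L$, so

$$
\mathrm{CV}_t^2\le(1-\eta+o(1))\nu^2\le\nu^2
$$

in every generation after $t_*$. All smallness requirements on $\nu$ depend only on $\varepsilon$. ∎

### B.4 Proof of the Lower Bound in Theorem 2(b)

In this proof, $o(1)$ refers to $K\to\infty$, uniformly over epochs and generations. Take $k\in\{2,3\}$ with the parity of $K$. Take $j_t$ constant, with the parity of $n$ and within one of $2n/5$. Omit pooling, so $t_1=t_0+1$, and let $t_2$ be the first later date with $D_t\ge\frac23X_t$.

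Suppose the epoch begins with

$$
L\ge K^2,\qquad\frac23\le\frac\Delta L\le\frac23+\frac2K,\tag{21}
$$

as we can arrange for the first epoch. Then $X_{t_1}=(3/2+o(1))L$, and $q_t\ge3/2$ throughout the epoch. By (8),

$$
\phi_t\ge(1-o(1))\frac n{25}=(1-o(1))\frac K{50}.
$$

By (10), (11), and $D_t\le2P_t$, both $X_t$ and $D_t$ increase at each step by an amount within 9 of $\phi_t$. Consequently

$$
X_t-X_{t_1}=(1+o(1))(D_t-1),\tag{22}
$$

and $t_2$ is finite. At that date, $\frac23L'\le D_{t_2}\le\frac23L'+K+3$. So (21) holds for the next epoch as well.

Substituting into (22) gives $L'=(9/2+o(1))L$ and $D_{t_2}=(3+o(1))L$. The epoch therefore lasts at most $(150+o(1))L/K$ generations. Summing the geometric series over this epoch and all earlier ones, with $t_*$ the starting date of the first,

$$
t_2-t_*\le\frac{150+o(1)}{1-2/9}\cdot\frac LK=\left(\frac{1350}{7}+o(1)\right)\frac LK.
$$

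By (13), every agent in the epoch has accuracy at least $L$. Hence $E_{\min}\ge7/1350-o(1)$, which exceeds $1/200$ for all sufficiently large $K$. ∎
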